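\documentclass[10pt,reqno]{amsart}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\ov}{\overline{v}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Continuized acceleration and one-point models]{Continuized Acceleration is Optimal for Every Linear One-Point Model of Landscape and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Beyond convexity and bounded variance, stochastic gradient methods are usually analyzed under inequalities between five quantities evaluated at a single point: the optimality gap, the squared distance to a minimizer, the squared gradient norm, the correlation of the gradient with the error, and the variance of the noise. We determine the minimax complexity of smooth stochastic optimization under an arbitrary family of such inequalities, provided that they are linear and have the usual orientation. For every batch size, the complexity is a one-dimensional integral that can be read off from the inequalities. It is attained by the continuized Nesterov acceleration, without restarts or function values, and no randomized algorithm does better. The two bounds match up to absolute constant factors in the number of rounds, the accuracy and the smoothness constant.
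\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient methods are routinely run on non-convex functions, with noise whose variance is far from uniformly bounded. The theory has adapted by replacing convexity and bounded variance with weaker inequalities, which compare one point at a time with a minimizer.

Let $f:\R^d\to\R$ be $L$-smooth, in the sense that its gradient is $L$-Lipschitz, and let $x_*$ be a global minimizer. Let $\nabla f(x,\xi)$ be an unbiased estimate of $\nabla f(x)$. We call such a triple an \emph{instance}. Its \emph{profile} at a point $x$ is the vector $s=(\Delta,\rho,G,p,v)$, where
\begin{gather*}
\Delta=f(x)-f(x_*)\,,\qquad \rho=\Vert x-x_*\Vert^2\,,\qquad G=\Vert\nabla f(x)\Vert^2\,,\\
p=\langle\nabla f(x),x-x_*\rangle\,,\qquad v=\E_\xi\Vert\nabla f(x,\xi)-\nabla f(x)\Vert^2\,.
\end{gather*}
Many standard assumptions are linear inequalities on the profile. For the landscape, they include the Polyak--\L ojasiewicz inequality $G\geq2\mu\Delta$, the restricted secant inequality $p\geq\mu\rho$, the error bound $G\geq\mu^2\rho$ and quadratic growth $\Delta\geq\mu\rho/2$ \citep[see][]{karimi}, as well as quasar-convexity $p\geq\tau\Delta$ \citep{hardt,hinder}. For the noise, they include bounded variance, the strong and weak growth conditions \citep{vaswani}, and their common generalization $v\leq\sigma^2+\sigma_1\Delta+\sigma_2G$ \citep{khaled}.

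Every combination of these assumptions poses a complexity question, and the questions have been treated one at a time. Upper bounds are given for instance by \citet{lan,gower,woodworth21,fatkhullin,fu}, and \citet{riabinin} analyze gradient descent under a parametric family of assumptions. Outside convexity, lower bounds are known for particular classes: quasar-convex functions \citep{hinder}, Polyak--\L ojasiewicz functions and their variants \citep{yue,masiha,ou}, and the restricted secant inequality without smoothness \citep{guille22}. These results do not combine well. Translating one assumption into another can lose powers of the condition number \citep{guille21}, to the point that it may be unclear whether a bound for momentum is an acceleration at all \citep{hermant26}.

The continuized acceleration of \citet{berthier}, developed further by \citet{even}, is well suited to such assumptions. It takes gradient steps at the times of a Poisson process, so its Lyapunov function can be differentiated in expectation. The derivative depends on $f$ only through the current profile. \citet{wang} used this fact to accelerate on quasar-convex functions, and \citet{hermant25} treated strongly quasar-convex functions under the strong growth condition.

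In this paper, we prove a converse: this Lyapunov analysis is complete. Consider any family of linear inequalities on the profile, oriented like those above. They may couple the noise with the landscape, and they may allow spurious local minima. Theorem~\ref{thm:main} gives the minimax complexity of the resulting class, for every batch size and with no logarithmic gap, and shows that the continuized acceleration attains it. The two halves of the proof are dual to each other. If the inequalities exclude a certain convex set of profiles, a separating hyperplane supplies the parameters of the algorithm. If they do not, the profiles that they allow can be assembled into an instance that is hard for all algorithms.

Several ingredients are borrowed. The Lyapunov function is that of \citet{berthier}. Obtaining a convergence proof by duality from linear inequalities between inner products is the principle of performance estimation \citep{drori}. The lower bound uses gated chains \citep{carmon}, hidden at random as in \citet{nemirovski,woodworth16}. It uses blocks of geometrically decreasing size as in \citet{yue}, and the Bernoulli oracle of \citet{arjevani}. What is new, to our knowledge, is the complexity formula, together with an algorithm and a hard instance that match it for an arbitrary family of inequalities.

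\medskip\noindent
\textbf{Notations.} We write $a_+=\max(a,0)$. The letter $C$ denotes absolute constants that may change from line to line, and $a\asymp b$ means $a/C\leq b\leq Ca$. The initial point $x_0$ satisfies $\Vert x_0-x_*\Vert\leq R$. An algorithm with \emph{batch size} $m$ works in rounds. In each round, it chooses $m$ points as a function of a random seed and of the previous answers, and it receives an independent stochastic gradient at each of them.

\medskip\noindent
\textbf{Structure of the paper.} Section~\ref{sec:reminders} recalls the continuized acceleration and its Lyapunov computation. Section~\ref{sec:main} defines one-point models, states the main theorem and sketches its proof. Section~\ref{sec:examples} evaluates the formula for standard landscapes and noises. Complete proofs are in the appendices.

\section{Reminders on the continuized acceleration}
\label{sec:reminders}

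Let $N$ be a Poisson point measure whose times have rate $1$ and whose marks are independent copies of $\xi$. Given non-negative deterministic functions $\eta_t,\eta_t',\gamma_t,\gamma_t'$, the continuized acceleration starts from $z_0=x_0$ and solves
\begin{align}
\diff x_t&=\eta_t(z_t-x_t)\diff t-\gamma_t\int\nabla f(x_{t-},\xi)\,\diff N(t,\xi)\,,\label{eq:x}\\
\diff z_t&=\eta_t'(x_t-z_t)\diff t-\gamma_t'\int\nabla f(x_{t-},\xi)\,\diff N(t,\xi)\,.\label{eq:z}
\end{align}
With batch size $m$, each jump uses the average of $m$ stochastic gradients at $x_{t-}$. The expected number of rounds up to time $t$ is $t$. Between jumps the equation is linear, so the process is implemented exactly by a recursion of Nesterov's form with random weights \citep[Theorem~4]{berthier}.

The following inequality is the computation of \citet[Appendix~B]{berthier}, stopped before any use of convexity.

\begin{proposition}[Lyapunov inequality]
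\label{prop:lyap}
Take $m=1$ and assume that $v/(1+\rho)$ is bounded on $\R^d$. Let the parameters be bounded, and let $A_t,B_t>0$ be continuously differentiable on an interval, with $A_t\eta_t=2B_t\gamma_t'$. Set $Z_t=\Vert z_t-x_*\Vert^2$ and $\phi_t=A_t(f(x_t)-f(x_*))+B_tZ_t$. On this interval, $\E\phi_t$ is absolutely continuous and $\frac{\diff}{\diff t}\E\phi_t\leq\E I_t$ almost everywhere, where
\begin{equation*}
I_t=\dot A_t\Delta+(\dot B_t-B_t\eta_t')Z_t+B_t\eta_t'\rho-A_t\eta_tp-A_t\gamma_tG+\Big(\frac{LA_t\gamma_t^2}{2}+B_t\gamma_t'^2\Big)(G+v)
\end{equation*}
and $(\Delta,\rho,G,p,v)$ is the profile at $x_t$.
\end{proposition}

A proof is recalled in Appendix~\ref{ap:upper}. The quantity $I_t$ is linear in the profile, which suggests the definitions of the next section.

\section{Complexity of one-point models}
\label{sec:main}

\begin{definition}
\label{def:model}
A \emph{model} is a subset $S\subset\R^5$ defined by a family, possibly infinite, of inequalities
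\begin{equation}
\label{eq:model}
c\,\Delta+\delta\rho+\nu v\leq\alpha p+\beta G+e\,,\qquad\alpha,\beta,\delta,\nu\geq0\,,\quad c,e\in\R\,,
\end{equation}
that are all satisfied by the function $\frac L2\Vert x\Vert^2$ with exact gradients. For $L'>0$, we denote by $\cC(S,L')$ the class of $L'$-smooth instances, in any dimension, whose profile belongs to $S$ at every point.
\end{definition}

The signs say that a larger gradient, a better correlation, a smaller distance or a smaller variance never violates the model. Infinite families express non-linear assumptions. Examples are $G\geq\varphi(\Delta)$ or $\Delta\geq\varphi(\rho)$ with $\varphi$ convex and non-decreasing, and $v\leq\varphi(\Delta)$ with $\varphi$ concave. Constants $e>0$ express assumptions that hold only up to an error.

A model may force some growth without stating it; the error bound is an example. We record this by
\begin{equation*}
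\Omega(\rho)=\inf\big\{f(x)-f(x_*)\;:\;\text{instance in }\cC(S,L)\,,\ \Vert x-x_*\Vert^2=\rho\big\}\,.
\end{equation*}
We show in Lemma~\ref{lem:geometry} that $u\mapsto\Omega(u^2)$ is simply the smallest convex function of one variable in the class with minimum value $0$ at the origin. All profiles of $\cC(S,L)$ lie in
\begin{equation*}
\Sigma=\big\{s\in S\;:\;\rho,G,v\geq0\,,\ \Omega(\rho)\leq\Delta\leq L\rho/2\big\}\,.
\end{equation*}
We also set $\Sigma_R=\{s\in\Sigma:\Delta>0,\ \rho\leq R^2\}$. We do not require the vectors of $\Sigma$ to be profiles of actual instances.

The information carried by a gradient is measured by a single number, which has the dimension of a squared gradient norm:
\begin{equation*}
Q(s)=\frac{G^2}{L\Delta}+\frac{p_+^2}{\rho}\,.
\end{equation*}
The first term is large when a gradient step decreases the gap. The second is large when the gradient helps to locate $x_*$.

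\begin{definition}
For $q>0$, the largest gap and the largest variance compatible with information $q$ are
\begin{equation*}
\oD(q)=\sup\{\Delta:s\in\Sigma_R,\ Q(s)\leq q\}\,,\qquad\ov(q)=\sup\{v:s\in\Sigma_R,\ Q(s)\leq q\}\,.
\end{equation*}
For a batch size $m\geq1$, we set
\begin{equation}
\label{eq:formula}
\cT(q)=\int_q^{2L^2R^2}H(r)\,\frac{\diff r}{r}\,,\qquad H(r)=\sqrt{\frac{L\oD(r)}{r}}+\frac{\ov(r)}{m\,r}\,.
\end{equation}
\end{definition}

Our main result is that the curve $q\mapsto(\cT(q),\oD(q))$ is the optimal trade-off between rounds and error.

\begin{thm}[Complexity of one-point models]
\label{thm:main}
There is an absolute constant $C$ such that the following holds for every model $S$ with $\ov$ finite, every batch size $m$, and every $0<q\leq L^2R^2$.
\begin{enumerate}
\item\label{it:upper} There are bounded deterministic parameters $\eta_t,\eta_t',\gamma_t,\gamma_t'$ and a time $t_*\leq120\,\cT(q)$, depending only on $(S,L,R,m,q)$, such that the continuized acceleration \eqref{eq:x}--\eqref{eq:z} satisfies
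\begin{equation*}
\E f(x_{t_*})-f(x_*)\leq48\,\oD(q)
\end{equation*}
on every instance of $\cC(S,L)$ with $\Vert x_0-x_*\Vert\leq R$.
\item\label{it:lower} If $d$ is large enough, then for every randomized algorithm using at most $\cT(q)/C$ rounds, there is an instance of $\cC(S,CL)$ in dimension $d$, with $\Vert x_0-x_*\Vert\leq R$, on which the output $\hat x$ satisfies
\begin{equation*}
f(\hat x)-f(x_*)\geq10^{-4}\,\oD(q)
\end{equation*}
with probability at least $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch]
The two parts are proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}. We describe here the main steps.

The set $\Sigma$ and the function $Q$ are convex. By definition of $\oD$ and $\ov$, a profile cannot have a large gap or a large variance unless $Q$ is large. Separation turns this statement, at each scale $r$, into a single linear inequality of the form \eqref{eq:model} with controlled coefficients. We choose the parameters so that $I_t$ contains a negative multiple of this inequality. The Lyapunov function then contracts by a constant factor in time $O(H(r))$. The inequalities of consecutive scales may call for very different ratios $B_t/A_t$. We therefore average them geometrically, after which changing scale costs only a constant factor.

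Conversely, take at each scale $r$ a vector of $\Sigma_R$ that nearly attains $\oD(r)$ and $\ov(r)$, and average these vectors geometrically as well. The hard function is a separable convex function, deformed near the coordinate hyperplanes so that each coordinate is flat until the previous one has moved. Scale $r$ receives about $\sqrt{L\oD(r)/r}$ coordinates. At any point, the coordinates far from these hyperplanes have profiles allowed by the model. The others form a group whose first member is not flat. This member alone provides enough gradient and correlation for the whole group to be as good as a combination of the chosen vectors. The combination also grants a variance, which the oracle spends on hiding the next coordinate.
\end{proof}

\begin{remark}
The hard instance satisfies the inequalities of $S$ exactly. Only the smoothness constant is enlarged, and the formula itself can jump when this constant is doubled. For the model $L\rho\leq\Delta+G/(2L)$, we have $\oD(q)\leq q/(4L)$ with smoothness $L$, whereas $\oD(q)=LR^2$ for all $q$ with smoothness $2L$. No such jump occurs in the examples below.
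\end{remark}

\begin{remark}
\label{rem:values}
If the model contains the inequality $v\leq0$, the lower bound also holds for algorithms that observe $f$ exactly on an arbitrarily small neighborhood of each query. In this case, function values do not improve on the continuized acceleration, which never uses them.
\end{remark}

\section{Consequences for standard landscapes and noises}
\label{sec:examples}

By Markov's inequality, Theorem~\ref{thm:main}.\ref{it:upper} gives an error at most $192\,\oD(q)$ within $480\,\cT(q)$ rounds with probability at least $1/2$. The two bounds are thus directly comparable. Moreover, \eqref{eq:formula} has the form $\cT_0+\cT_1/m$. Batching gives a linear speed-up until $m$ is of order $\cT_1/\cT_0$, and no algorithm benefits from larger batches.

When the noise and the landscape are constrained separately, one function determines everything.

\begin{corollary}[Affine variance]
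\label{cor:affine}
Let $S_0$ be a model whose inequalities do not involve $v$. Let $S$ be obtained by adding $v\leq\sigma^2+\sigma_1\Delta+\sigma_2G$, with $\sigma_1,\sigma_2\geq0$. Then $S$ and $S_0$ have the same function $\oD$. With $N(r)=\sqrt{L\oD(r)/r}$,
\begin{equation*}
\cT(q)\asymp\int_q^{2L^2R^2}\Big[\Big(1+\frac{\sigma_2}{m}\Big)N(r)+\frac{\sigma_1}{mL}N(r)^2\Big]\frac{\diff r}{r}+\frac{\sigma^2}{mq}\,.
\end{equation*}
\end{corollary}

Noise proportional to the gradient multiplies the noiseless complexity. The two other kinds of noise involve the \emph{square} of $N$. This holds for every landscape covered by Definition~\ref{def:model}.

\begin{corollary}[Standard landscapes]
\label{cor:table}
Let $\kappa=L/\mu\geq1$ and $0<\tau\leq1$. Take the noise of Corollary~\ref{cor:affine} and one of the following landscapes.
\begin{center}
\begin{tabular}{llll}
\toprule
Landscape & Inequalities & $N$ & $\Delta_0$\\
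\midrule
Polyak--\L ojasiewicz & $G\geq2\mu\Delta$ & $\kappa$ & $LR^2$\\
Restricted secant & $p\geq\mu\rho$ & $\kappa$ & $LR^2$\\
Error bound & $G\geq\mu^2\rho$ & $\kappa^2$ & $LR^2$\\
Strongly quasar-convex & $p\geq\tau(\Delta+\mu\rho/2)$ & $\sqrt\kappa/\tau$ & $\mu R^2$\\
Error bound, quasar-convex & $G\geq\mu^2\rho$, \ $p\geq\tau\Delta$ & $(\kappa/\tau)^{2/3}$ & $LR^2(\tau\kappa^2)^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, assume $\kappa^{-2}\leq\tau\leq\kappa^{-1/2}$. For $0<\varepsilon\leq\Delta_0/2$ and $q=L\varepsilon/N^2$, we have $\oD(q)\asymp\varepsilon$ and
\begin{equation}
\label{eq:table}
\cT(q)\asymp\Big[\Big(1+\frac{\sigma_2}{m}\Big)N+\frac{\sigma_1N^2}{mL}\Big]\log\frac{\Delta_0}{\varepsilon}+\frac{\sigma^2N^2}{mL\varepsilon}\,.
\end{equation}
For quasar-convexity alone and $\varepsilon\leq LR^2/2$, the same holds with $N=\tau^{-1}\sqrt{LR^2/\varepsilon}$ and without the logarithm.
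\end{corollary}

Both corollaries are proved in Appendix~\ref{ap:examples}.

Several special cases of \eqref{eq:table} are known. Without noise, the first row is the bound that \citet{yue} prove for deterministic algorithms, and the quasar-convex case is due to \citet{hinder} and \citet{wang}. For $\tau=1$, we find the convex rates of \citet{lan} and \citet{woodworth21}. The corollary shows that all the terms are simultaneously sharp in all the rows.

The last row shows that assumptions interact. For $\tau=1/\kappa$, the error bound alone gives $N=\kappa^2$. Combining quasar-convexity with the quadratic growth that the error bound implies gives $\sqrt\kappa/\tau=\kappa^{3/2}$. The optimal value is $\kappa^{4/3}$.

\section{Conclusion}

For smooth stochastic optimization under linear one-point assumptions, the optimal complexity is obtained by solving convex problems in five variables and integrating. The continuized acceleration is always optimal. Any faster guarantee, beyond the constant factors of Theorem~\ref{thm:main}, must therefore use information of another kind. Examples are inequalities between two arbitrary points, a finite-sum structure, or a small dimension.

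Some assumptions fall outside Definition~\ref{def:model}. These include lower bounds on the angle between $\nabla f(x)$ and $x-x_*$, variances that grow with the distance to $x_*$, and distances to a set of minimizers rather than to a fixed one. Our parameters also depend on the model and on the target accuracy. We do not know whether one method can attain \eqref{eq:formula} for all models at once.

\appendix

\section{Convex geometry toolbox}
\label{ap:toolbox}

Dividing $f$ and its stochastic gradients by $L$ divides $\Delta$ and $p$ by $L$, and divides $G$, $v$ and $Q$ by $L^2$. The statement of Theorem~\ref{thm:main} is invariant under this change. We therefore take $L=1$ in Appendices~\ref{ap:toolbox}--\ref{ap:lower}. The profiles of $\frac12\Vert x\Vert^2$ are then the non-negative multiples of
\begin{equation*}
s_\circ=(1,2,2,2,0)\,,\qquad\text{and}\qquad Q(s_\circ)=6\,.
\end{equation*}
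We use the convex cone
\begin{equation*}
K=\{s\in\R^5:\Delta\geq0,\ \rho\leq2\Delta,\ G\geq2\Delta,\ p\geq2\Delta,\ v\leq0\}\,.
\end{equation*}

\begin{lemma}
\label{lem:geometry}
Let $S$ be a model.
\begin{enumerate}
\item\label{it:cone} The set $S$ is closed and convex, contains $0$, and satisfies $S+K\subset S$.
\item\label{it:convex} The function $\Omega$ is convex and non-decreasing, with $0\leq\Omega(\rho)\leq\rho/2$. The sets $\Sigma$ and $\Sigma_R$ are convex and stable under multiplication by $t\in(0,1]$.
\item\label{it:omega} The function $\omega(u)=\Omega(u^2)$ is convex and $1$-smooth on $\R$. With exact gradients and minimizer $0$, it belongs to $\cC(S,1)$.
\item\label{it:H} The functions $\oD$ and $\ov$ are non-decreasing, and the functions $\oD(r)/r$, $\ov(r)/r$ and $H(r)$ are non-increasing. Moreover, $\oD(r)\geq r/6$ for $r\leq R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
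(\ref{it:cone}) Each inequality \eqref{eq:model} holds on the ray $\R_{\geq0}s_\circ$. Hence $e\geq0$ and $c+2\delta\leq2\alpha+2\beta$. It follows that $c\Delta+\delta\rho+\nu v-\alpha p-\beta G\leq0$ on $K$.

(\ref{it:convex}) An instance remains in the class when its noise is removed. Let $f_1,f_2$ be noiseless instances of the class and let $\theta\in(0,1)$. The function
\begin{equation*}
(x_1,x_2)\mapsto\theta f_1(x_1/\sqrt\theta)+(1-\theta)f_2(x_2/\sqrt{1-\theta})
\end{equation*}
is $1$-smooth. Its profiles are the convex combinations, with weights $\theta$ and $1-\theta$, of a profile of $f_1$ and a profile of $f_2$. It thus belongs to the class, and $\Omega$ is convex. The quadratic gives $\Omega(\rho)\leq\rho/2$. Being convex, non-negative and zero at $0$, the function $\Omega$ is non-decreasing. The claims on $\Sigma$ and $\Sigma_R$ follow, as $0\in\Sigma$.

(\ref{it:omega}) The function $\omega$ is convex by (\ref{it:convex}). The function $\omega(u)-u^2/2$ is the infimum, over the class and over unit vectors $w$, of the concave functions $u\mapsto f(x_*+uw)-f(x_*)-u^2/2$. It is therefore concave, so $\omega$ is $1$-smooth.

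Fix $u>0$ and $\epsilon>0$. Take a noiseless instance and a point $x$ with $\Vert x-x_*\Vert=u$ and $f(x)-f(x_*)\leq\omega(u)+\epsilon$. The function $D(y)=f(y)-f(x_*)-\omega(\Vert y-x_*\Vert)$ is non-negative. As the difference of a $1$-smooth function and a convex function, it satisfies
\begin{equation*}
D(y)\leq D(x)+\langle\nabla D(x),y-x\rangle+\tfrac12\Vert y-x\Vert^2\,.
\end{equation*}
Taking $y=x-\nabla D(x)$ gives $\Vert\nabla D(x)\Vert^2\leq2\epsilon$. As $\epsilon\to0$, the profile at $x$ thus converges to $(\omega(u),u^2,\omega'(u)^2,u\omega'(u),0)$, which belongs to $S$ by closedness. The case $u<0$ is symmetric, and the case $u=0$ is trivial.

(\ref{it:H}) The function $Q$ is convex and positively homogeneous on $\{\Delta>0,\rho>0\}$. The monotonicity properties follow from the definitions and from the stability of $\Sigma_R$ under scaling down. Finally, $\frac r6s_\circ\in\Sigma_R$ for $r\leq R^2$.
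\end{proof}

\section{Analysis of the continuized acceleration}
\label{ap:upper}

\subsection{Proof of Proposition~\ref{prop:lyap}}

The mixing flow does not increase $\max(\Vert x_t-x_*\Vert,\Vert z_t-x_*\Vert)$. Conditionally on the jump times, each jump multiplies one plus the second moment of this maximum by a bounded factor. The number of jumps has all exponential moments, so all the quantities below are integrable.

By the change of variables formula for Poisson jumps \citep[Proposition~2]{berthier}, $\frac{\diff}{\diff t}\E\phi_t$ is the expectation of the sum of two terms. The flow contributes
\begin{equation*}
\dot A_t\Delta+\dot B_tZ_t+A_t\eta_t\langle\nabla f(x_t),z_t-x_t\rangle+2B_t\eta_t'\langle z_t-x_*,x_t-z_t\rangle\,,
\end{equation*}
and $2\langle z_t-x_*,x_t-z_t\rangle\leq\rho-Z_t$. By smoothness and unbiasedness, the jumps contribute at most
\begin{equation*}
A_t\Big(-\gamma_tG+\frac{L\gamma_t^2}{2}(G+v)\Big)+B_t\Big(-2\gamma_t'\langle\nabla f(x_t),z_t-x_*\rangle+\gamma_t'^2(G+v)\Big)\,.
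\end{equation*}
Since $A_t\eta_t=2B_t\gamma_t'$, the two inner products involving $\nabla f(x_t)$ add up to $-A_t\eta_tp$. \qed

\subsection{One linear inequality per scale}

Averaging $m$ gradients divides $v$ by $m$. This replaces $S$ by another model, with the same $\oD$ and with $\ov/m$ in place of $\ov$. For the upper bound, we may thus assume $m=1$.

\begin{lemma}
\label{lem:certificate}
For $0<r\leq R^2$, there are $\alpha,\beta,c,\delta\geq0$ such that
\begin{equation}
\label{eq:certificate}
\forall s\in\Sigma\,,\qquad c\,\Delta+\delta\rho+\frac{v}{2rH(r)}\leq\alpha p+\beta G+1+\frac{2\Delta}{R^2}\,,
\end{equation}
and
\begin{equation}
\label{eq:coefficients}
c\geq\frac{1}{2\oD(r)}\,,\qquad\beta^2\leq\frac{4c}{r}\,,\qquad\alpha^2\leq\frac{4(\delta+R^{-2})}{r}\,,\qquad\frac c2+\delta\leq\frac{15}{r}\,.
\end{equation}
\end{lemma}

\begin{proof}
On the open set $U=\{s\in\R^5:\Delta>0,\rho>0\}$, consider the convex function
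\begin{equation*}
Q_R(s)=\frac{G_+^2}{\Delta}+\frac{p_+^2}{\min(\rho,R^2)}\,.
\end{equation*}
Let $s\in\Sigma\cap U$, and set $1/t=1+2\Delta/R^2+Q_R(s)/r$. Let $s'$ be obtained from $ts$ by replacing $t\rho$ with $\min(t\rho,R^2)$. Decreasing $\rho$ preserves $S$, the function $\Omega$ is non-decreasing, and $t\Delta\leq R^2/2$. Hence $s'\in\Sigma_R$. Moreover, $Q(s')\leq tQ_R(s)\leq r$. Therefore $t\Delta\leq\oD(r)$ and $tv\leq\ov(r)\leq rH(r)$. Averaging these two bounds gives
\begin{equation*}
\mathcal A(s):=\frac{\Delta}{2\oD(r)}+\frac{v}{2rH(r)}-1-\frac{2\Delta}{R^2}\leq\frac{Q_R(s)}{r}\qquad\text{on }\Sigma\cap U\,.
\end{equation*}

The strict epigraph of $Q_R/r$ over $U$ and the graph of $\mathcal A$ over $\Sigma$ are thus disjoint convex sets. Separate them by a hyperplane. It is not vertical, because $\Sigma$ meets the open set $U$. We obtain an affine function $\mathcal M$ with $\mathcal M\leq Q_R/r$ on $U$ and $\mathcal M\geq\mathcal A$ on $\Sigma$.

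As $Q_R$ does not depend on $v$, neither does $\mathcal M$. Write
\begin{equation*}
\mathcal M(s)=\alpha p+\beta G-c'\Delta-\delta\rho-e'\,.
\end{equation*}
Letting $p$ or $G$ tend to $-\infty$ shows that $\alpha,\beta\geq0$. Maximizing $\mathcal M-Q_R/r$ over $G$ and $p$ gives
\begin{equation*}
\forall\Delta,\rho>0\,,\qquad\frac r4\big(\beta^2\Delta+\alpha^2\min(\rho,R^2)\big)\leq c'\Delta+\delta\rho+e'\,.
\end{equation*}
Hence $c',\delta,e'\geq0$, $\beta^2r\leq4c'$ and $\alpha^2r\leq4(\delta+e'/R^2)$. Also $e'\leq1$, since $\mathcal M(0)\geq\mathcal A(0)$. With $c=c'+1/(2\oD(r))$, the inequality $\mathcal M\geq\mathcal A$ implies \eqref{eq:certificate}, and the first three bounds of \eqref{eq:coefficients} hold.

For the last bound, apply \eqref{eq:certificate} to $ts_\circ$ and let $t\to\infty$:
\begin{equation*}
c+2\delta\leq2\beta+2\alpha+\frac{2}{R^2}\leq\Big(\frac c2+\frac8r\Big)+\Big(\delta+\frac1{R^2}+\frac4r\Big)+\frac2{R^2}\,.
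\end{equation*}
We conclude using $r\leq R^2$.
\end{proof}

\subsection{Proof of the first part of Theorem~\ref{thm:main}}

Let $q_k=2^kq$ for $0\leq k\leq J$, where $J$ is the largest integer with $q_J\leq R^2$. For each $k$, add up the inequalities \eqref{eq:certificate} of the scales $q_i$, $i\leq k$, with weights $4^{i-k}$. Denote the resulting coefficients by $\alpha_k,\beta_k,c_k,\delta_k$. Keep only the variance term of the scale $q_k$, with coefficient $\nu_k=1/(2q_kH(q_k))$. The weights sum to at most $4/3$, so
\begin{equation}
\label{eq:smoothed}
\forall s\in\Sigma\,,\qquad c_k\Delta+\delta_k\rho+\nu_kv\leq\alpha_kp+\beta_kG+2+\frac{3\Delta}{R^2}\,.
\end{equation}
In particular, $v/(1+\rho)$ is bounded on every instance of the class, and Proposition~\ref{prop:lyap} applies.

Since $\sum_{i\leq k}4^{i-k}/q_i\leq2/q_k$, the bounds \eqref{eq:coefficients} and the Cauchy--Schwarz inequality give
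\begin{equation}
\label{eq:smoothed-coefficients}
c_k\geq\frac1{2\oD(q_k)}\,,\qquad\beta_k^2\leq\frac{8c_k}{q_k}\,,\qquad\alpha_k^2\leq\frac{8(\delta_k+2R^{-2})}{q_k}\,,\qquad\frac{c_k}2+\delta_k\leq\frac{30}{q_k}\,.
\end{equation}
The purpose of the averaging is that we also have
\begin{equation}
\label{eq:slow}
c_{k-1}\leq4c_k\,,\qquad\delta_{k-1}\leq4\delta_k\,.
\end{equation}

\subsubsection{Choice of the parameters}
The process runs through the stages $k=J,J-1,\dots,0$, and the variables are never reset. Stage $k$ starts at a time $t_k$ and lasts $(\log8)/\theta_k$, where $\theta_k=1/(20H(q_k))$. During this stage, set
\begin{equation*}
\varsigma_t=\frac{(2^{k+6}-18)\exp(-\theta_k(t-t_k))-3}{R^2}\,,\qquad A_t=c_k+\varsigma_t\,,\qquad B_t=\delta_k+\varsigma_t\,,
\end{equation*}
and
\begin{equation*}
\eta_t=\frac{\theta_k\alpha_k}{A_t}\,,\qquad\eta_t'=\frac{\theta_k\delta_k}{B_t}\,,\qquad\gamma_t=\frac{4\theta_k}{\sqrt{A_tq_k}}\,,\qquad\gamma_t'=\frac{\theta_k\alpha_k}{2B_t}\,.
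\end{equation*}
We have $\dot\varsigma_t=-\theta_k(\varsigma_t+3R^{-2})$. During the stage, $R^2\varsigma_t$ decreases from $2^{k+6}-21$ to $2^{k+3}-21/4\geq2$. Thus $\varsigma_t$ is multiplied by exactly $4$ at each change of stage.

\subsubsection{Decrease within a stage}
By \eqref{eq:smoothed-coefficients}, $\alpha_k^2\leq8B_t/q_k$. Hence
\begin{equation*}
\frac{A_t\gamma_t^2}{2}+B_t\gamma_t'^2\leq\frac{8\theta_k^2}{q_k}+\frac{2\theta_k^2}{q_k}=\theta_k\nu_k\,.
\end{equation*}
Moreover, $\nu_k\leq\frac12(q_k\oD(q_k))^{-1/2}\leq\sqrt{A_t/q_k}$ and $\beta_k\leq3\sqrt{A_t/q_k}$. Therefore
\begin{equation*}
A_t\gamma_t=4\theta_k\sqrt{A_t/q_k}\geq\theta_k(\beta_k+\nu_k)\,.
\end{equation*}
Using these two bounds in the definition of $I_t$, and then \eqref{eq:smoothed}, we obtain
\begin{align*}
I_t&\leq\dot\varsigma_t(\Delta+Z_t)-\theta_k\delta_kZ_t+\theta_k\big(\delta_k\rho+\nu_kv-\alpha_kp-\beta_kG\big)\\
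&\leq\dot\varsigma_t(\Delta+Z_t)-\theta_k\delta_kZ_t+\theta_k\big(2+3\Delta/R^2-c_k\Delta\big)\;\leq\;\theta_k(2-\phi_t)\,.
\end{align*}
Let $\Phi_k$ be the value of $\E\phi_t$ at the start of stage $k$. By Gr\"onwall's inequality, its value at the end of the stage is at most $2+\Phi_k/8$.

\subsubsection{Combination of the stages}
By \eqref{eq:slow}, a change of stage multiplies $A_t$ and $B_t$ by at most $4$. Thus $\Phi_{k-1}\leq8+\Phi_k/2$, and $\Phi_0\leq16+2^{-J}\Phi_J$. Initially $Z_0\leq R^2$ and $\Delta\leq R^2/2$. Since $q_J>R^2/2$,
\begin{equation*}
\Phi_J\leq\Big(\frac{c_J}{2}+\delta_J\Big)R^2+\frac32\,2^{J+6}\leq60+96\cdot2^J\,.
\end{equation*}
Hence $\Phi_0\leq172$. At the final time $t_*$, we get $\E\phi_{t_*}\leq24$, and
\begin{equation*}
\E f(x_{t_*})-f(x_*)\leq24/c_0\leq48\,\oD(q)\,.
\end{equation*}
Finally, $H\geq H(q_k)/2$ on $[q_k,2q_k]$ by Lemma~\ref{lem:geometry}.\ref{it:H}, so $t_*=60\log2\sum_kH(q_k)\leq120\,\cT(q)$. \qed

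\section{Proof of the lower bound}
\label{ap:lower}

We take $x_0=0$ and fix the absolute constant $\Lambda=2^{28}$.

\subsection{Choice of the scales}

In this appendix, $q_j=32^{j-1}q$ for $1\leq j\leq J$, where $J$ is the largest integer with $q_J\leq R^2$. As $H$ is non-increasing,
\begin{equation}
\label{eq:sumH}
\cT(q)\leq(\log64)\sum_{j=1}^JH(q_j)\,.
\end{equation}
By averaging two near-maximizers, we find $s^j\in\Sigma_R$ with $Q(s^j)\leq q_j$, gap at least $\oD(q_j)/4$ and variance at least $\ov(q_j)/4$. Set $u^1=s^1$ and $u^j=(u^{j-1}+s^j)/2$. The vector $u^j=(\Delta_j,\rho_j,G_j,p_j,v_j)$ belongs to $\Sigma_R$ and satisfies $Q(u^j)\leq q_j$. Thus
\begin{equation}
\label{eq:uj}
G_j\leq\sqrt{\Delta_jq_j}\,,\qquad p_j\leq\sqrt{\rho_jq_j}\,,\qquad\Delta_j\geq\frac{\oD(q_j)}8\,,\qquad v_j\geq\frac{\ov(q_j)}8\,.
\end{equation}
In addition, $\Delta_{j+1}\geq\Delta_j/2$ and $\rho_{j+1}\geq\rho_j/2$. Define
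\begin{equation*}
N_j=\sqrt{\frac{\Delta_j}{q_j}}\,,\quad n_j=2\lceil N_j\rceil\,,\quad\lambda(j)=\frac{2^{-j}}{224N_j}\,,\quad a(j)=\sqrt{\frac{\lambda(j)\Delta_j}{\Lambda}}\,,\quad b(j)=\frac{\sqrt{\lambda(j)\rho_j}}{3}\,.
\end{equation*}
By Lemma~\ref{lem:geometry}.\ref{it:H}, $N_j\geq1/7$. Therefore
\begin{equation}
\label{eq:weights}
2N_j\leq n_j\leq14N_j\,,\qquad16\sum_jn_j\lambda(j)\leq1\,.
\end{equation}
Since $\rho_j\geq2\Delta_j$, we have $b(j)\geq4a(j)$. Up to factors independent of $j$, the quantity $a(j)^2$ equals $2^{-j}\sqrt{\Delta_jq_j}$ and the quantity $a(j)b(j)$ equals $2^{-j}\sqrt{\rho_jq_j}$. Hence
\begin{equation}
\label{eq:doubling}
a(j+1)^2\geq2a(j)^2\,,\qquad a(j+1)b(j+1)\geq2a(j)b(j)\,.
\end{equation}

We form a chain of $n=\sum_jn_j$ \emph{links}. It starts with a block of $n_J$ links, continues with a block of $n_{J-1}$ links, and ends with a block of $n_1$ links. If link $i$ is in block $j_i$, we write $a_i,b_i,\lambda_i$ for $a(j_i),b(j_i),\lambda(j_i)$. The sequences $a_i$ and $a_ib_i$ are non-increasing.

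\subsection{Construction of the instance}

\subsubsection{The links}
With $\omega$ from Lemma~\ref{lem:geometry}, define for $y\in\R$
\begin{equation*}
\ell_i(y)=\lambda_i\,\omega\Big(\frac{y-b_i}{\sqrt{\lambda_i}}\Big)+\frac\Lambda2\operatorname{dist}\big(y,[3a_i,b_i]\big)^2\,.
\end{equation*}
This function is convex, non-negative and $(1+\Lambda)$-smooth, and it vanishes at $b_i$. With respect to $b_i$, the noiseless profiles of the first term lie in $\lambda_iS$. The derivatives of both terms have the sign of $y-b_i$. If $D$ denotes the distance above, adding the second term increases $\Delta$ by $\Lambda D^2/2$, increases $G$ by at least $\Lambda^2D^2$, and increases $p$ by at least $\Lambda D^2$. Therefore
\begin{equation}
\label{eq:link-profile}
\text{the noiseless profiles of $\ell_i$ lie in }\lambda_iS+K\,.
\end{equation}
For $|y|\leq2a_i$, we have $b_i/2\leq b_i-y\leq3b_i/2$. The first term is then at most $\lambda_i\Omega(\rho_{j_i})\leq\lambda_i\Delta_{j_i}=\Lambda a_i^2$. Being non-negative and $1$-smooth, it has a derivative at most $\sqrt{2\Lambda}\,a_i$ in absolute value. Thus
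\begin{equation}
\label{eq:link-bounds}
|y|\leq2a_i\quad\Longrightarrow\quad\tfrac12\Lambda a_i^2\leq\ell_i(y)\leq14\Lambda a_i^2\,,\qquad\Lambda a_i\leq-\ell_i'(y)\leq6\Lambda a_i\,.
\end{equation}

\subsubsection{The chain}
Fix a smooth even function $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, non-increasing on $\R_{\geq0}$, and with $|\chi'|\leq2$. Let $\zeta(t)=t\chi(48t)$. Then $\zeta(t)=t$ for $|t|\leq1/48$, $\zeta(t)=0$ for $|t|\geq1/24$, $|\zeta|\leq1/24$ and $\zeta'\leq1$.

Choose $h>0$ so small that
\begin{equation}
\label{eq:h}
h\leq a_n/48\,,\qquad9h\sum_ib_i\leq\Lambda a_nb_n/8\,.
\end{equation}
Let $\psi(t)=\frac12t^2\chi(t/h)$. It satisfies $0\leq\psi\leq2h^2$, $|\psi'|\leq6h$ and $|\psi''|\leq C$. For $y\in\R^n$, set $\chi_0=0$, $\chi_i=\chi(y_i/a_i)$, and
\begin{equation*}
\tilde y_i=y_i-\chi_{i-1}\,a_i\,\zeta(y_i/a_i)\,,\qquad V_i(y)=\ell_i(\tilde y_i)+\psi(y_i)\,,\qquad F(y)=\sum_{i=1}^nV_i(y)\,.
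\end{equation*}
Note that $|\tilde y_i|\leq|y_i|$. As $a_{i-1}\geq a_i$, the gradient of $\tilde y_i$ is bounded by $C$ and its Hessian by $C/a_i$. This Hessian vanishes unless $|y_i|\leq a_i/24$, in which case $|\ell_i'(\tilde y_i)|\leq6\Lambda a_i$. Hence $V_i$ is $C$-smooth. It depends only on $(y_{i-1},y_i)$, so $F$ is $C$-smooth too. Its partial derivatives are
\begin{equation}
\label{eq:partial}
\partial_iF=\ell_i'(\tilde y_i)\Big(1-\chi_{i-1}\zeta'\big(\tfrac{y_i}{a_i}\big)\Big)-\ell_{i+1}'(\tilde y_{i+1})\,\frac{a_{i+1}}{a_i}\,\zeta\big(\tfrac{y_{i+1}}{a_{i+1}}\big)\chi'\big(\tfrac{y_i}{a_i}\big)+\psi'(y_i)\,,
\end{equation}
without the second term if $i=n$. This second term vanishes unless $a_i<|y_i|<2a_i$. By \eqref{eq:link-bounds}, it is at most $\Lambda a_i/2$ in absolute value.

\subsubsection{The function}
Given an injection $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$, write $y_i=x_{\pi(i)}$ and
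\begin{equation*}
g(x)=F(y)+\frac12\sum_{l\notin\pi(\{1,\dots,n\})}x_l^2\,.
\end{equation*}
The function $g$ is non-negative and $C$-smooth. It vanishes at the point $x_*$ that has $y_i=b_i$ and all other coordinates zero. By \eqref{eq:weights}, $\Vert x_*\Vert^2=\sum_i\lambda_i\rho_{j_i}/9\leq R^2$.

If $|y_i|\geq2b_i$, then $y_i\partial_iF=y_i\ell_i'(y_i)\geq y_i^2$. Otherwise, $\partial_iF$ is bounded uniformly in the other coordinates. Thus $\langle\nabla g(x),x\rangle-\Vert x\Vert^2$ is bounded below, independently of $d$ and $\pi$. We can therefore choose $M\geq4R$, independent of $d$ and $\pi$, such that
\begin{equation}
\label{eq:outward}
\langle\nabla g(x),x\rangle\geq0\qquad\text{for }\Vert x\Vert\geq M/2\,.
\end{equation}
The function $P(x)=\chi(\Vert x\Vert/M)g(x)$ vanishes for $\Vert x\Vert\geq2M$. On the ball of radius $2M$, we have $g\leq CM^2$ and $\Vert\nabla g\Vert\leq CM$. Hence $P$ is $C$-smooth, and
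\begin{equation*}
0\leq P\leq C_1M^2\,,\qquad\Vert\nabla P\Vert\leq C_1M
\end{equation*}
for an absolute constant $C_1$. With $\Gamma=11+40C_1$, we set
\begin{equation*}
f=P+W\,,\qquad W(x)=\frac\Gamma2\big(\Vert x\Vert-M/2\big)_+^2\,.
\end{equation*}
This function is $C$-smooth, and it attains its minimum $0$ at $x_*$.

\subsubsection{The oracle}
For $0\leq k\leq n$, let $f^{[k]}$ be defined like $f$, with $V_i(y)$ replaced by $\ell_i(0)+y_i^2/2$ for all $i>k$. It depends on $\pi$ only through $\pi(1),\dots,\pi(k)$. Let $\iota(x)$ be the largest $i$ with $|y_i|\geq h$, or $0$ if there is none.

Suppose that $k=\iota(x)<n$. Near $x$, we have $\psi(y_i)=y_i^2/2$ for $i\geq k+1$, and $\tilde y_i=0$ for $i\geq k+2$. Thus $f=f^{[k+1]}$ near $x$, and there
\begin{equation*}
f^{[k+1]}-f^{[k]}=\chi(\Vert\cdot\Vert/M)\big[\ell_{k+1}\big((1-\chi_k)y_{k+1}\big)-\ell_{k+1}(0)\big]\,.
\end{equation*}
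By \eqref{eq:link-bounds} and \eqref{eq:h}, the gradient of this difference at $x$ has norm at most
\begin{equation*}
6\Lambda a_{k+1}\big(1+2h/a_n+2h/M\big)\leq7\Lambda a_{k+1}\,.
\end{equation*}

Set $w_i=1+N_jv_j/(98\Lambda\Delta_j)$ if link $i$ is in the first half of block $j$, and $w_i=1$ otherwise. With $\xi$ uniform on $[0,1]$ and $k=\iota(x)<n$, define
\begin{equation}
\label{eq:oracle}
\nabla f(x,\xi)=\nabla f^{[k]}(x)+w_{k+1}\mathbf 1_{\{\xi\leq1/w_{k+1}\}}\big(\nabla f^{[k+1]}(x)-\nabla f^{[k]}(x)\big)\,.
\end{equation}
If $\iota(x)=n$, the oracle returns $\nabla f(x)$. This estimate is unbiased. Its variance vanishes unless link $\iota(x)+1$ is in the first half of some block $j$. In that case,
\begin{equation}
\label{eq:variance}
v\leq49\Lambda^2a(j)^2\,\frac{N_jv_j}{98\Lambda\Delta_j}=\frac{N_j\lambda(j)}{2}\,v_j\leq v_j\,.
\end{equation}

\subsection{The instance satisfies the model}

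We prove that the profile belongs to $S$ at every point $x$.

\subsubsection{The case $\Vert x\Vert\leq M$}
Here $f=g+W$. We first consider the vector $s$ formed by the first four coordinates of the profile of $g$ and by the variance $v$ of the oracle. Let
\begin{equation*}
I=\{i:|y_i|<2a_i\}\,.
\end{equation*}
The first four coordinates of $s$ are sums over the coordinates of $x$. A coordinate outside the chain contributes a non-negative multiple of $s_\circ\in K$. For a link $i\notin I$, we have $V_i=\ell_i(y_i)$ and $\partial_iF=\ell_i'(y_i)$. By \eqref{eq:link-profile}, its contribution lies in $\lambda_iS+K$. What remains is
\begin{equation*}
s_I=\Big(\sum_{i\in I}V_i\,,\ \sum_{i\in I}(y_i-b_i)^2\,,\ \sum_{i\in I}(\partial_iF)^2\,,\ \sum_{i\in I}(y_i-b_i)\partial_iF\,,\ v\Big)\,.
\end{equation*}
For $i\in I$, set $\theta_i=V_i/\Delta_{j_i}$. By \eqref{eq:link-bounds}, $\lambda_i/2\leq\theta_i\leq16\lambda_i$. We claim that
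\begin{equation}
\label{eq:claim}
s_I\in\sum_{i\in I}\theta_iu^{j_i}+K\,.
\end{equation}
If $I$ is empty, then $\iota(x)=n$ and $s_I=0$. Otherwise, the first coordinates of $s_I$ and $\sum_I\theta_iu^{j_i}$ are equal, and we compare the four others.

\smallskip\noindent\emph{Distance.} For $i\in I$, we have $(y_i-b_i)^2\leq9b_i^2/4=\lambda_i\rho_{j_i}/4\leq\theta_i\rho_{j_i}$.

\smallskip\noindent\emph{Variance.} If $v>0$, link $\iota(x)+1$ is in the first half of a block $j$. Then $I$ contains the second half of this block, which has at least $N_j$ links. By \eqref{eq:variance},
\begin{equation*}
\sum_{i\in I}\theta_iv_{j_i}\geq N_j\lambda(j)v_j/2\geq v\,.
\end{equation*}

\smallskip\noindent\emph{Gradient and correlation.} For $i\in I$, the first term of \eqref{eq:partial} is non-positive. It is at most $-\Lambda a_i$ whenever the second term is non-zero. Hence $\partial_iF\leq6h$. For $k=\min I$, we have $\chi_{k-1}=0$, so $\partial_kF\leq-\Lambda a_k/2+6h$. With \eqref{eq:h}, this gives
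\begin{equation}
\label{eq:supply}
\sum_{i\in I}(\partial_iF)^2\geq\frac{\Lambda^2a_k^2}{16}\,,\qquad\sum_{i\in I}(y_i-b_i)\partial_iF\geq\frac{\Lambda a_kb_k}{4}-9h\sum_ib_i\geq\frac{\Lambda a_kb_k}{8}\,.
\end{equation}
On the other hand, all links of $I$ are in blocks $j\leq j_k$. By \eqref{eq:uj}, \eqref{eq:weights} and \eqref{eq:doubling},
\begin{align*}
\sum_{i\in I}\theta_iG_{j_i}&\leq224\sum_{j\leq j_k}N_j\lambda(j)\sqrt{\Delta_jq_j}=224\Lambda\sum_{j\leq j_k}a(j)^2\leq448\Lambda a_k^2\,,\\
\sum_{i\in I}\theta_ip_{j_i}&\leq224\sum_{j\leq j_k}N_j\lambda(j)\sqrt{\rho_jq_j}=672\sqrt\Lambda\sum_{j\leq j_k}a(j)b(j)\leq1344\sqrt\Lambda\,a_kb_k\,.
\end{align*}
As $\Lambda=2^{28}$, these quantities are smaller than the lower bounds in \eqref{eq:supply}. This proves \eqref{eq:claim}.

\smallskip
By \eqref{eq:weights}, the total weight $\sum_{i\notin I}\lambda_i+\sum_{i\in I}\theta_i$ is at most $1$. Lemma~\ref{lem:geometry}.\ref{it:cone} now shows that $s\in S$.

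It remains to add $W$, which increases $\Delta$ by $W$. By \eqref{eq:outward}, it increases $G$ by at least $\Vert\nabla W\Vert^2=2\Gamma W$. Since $\Vert x_*\Vert\leq M/2$, it increases $p$ by at least $2W$. The change of the profile thus lies in $K$, and the profile of $f$ belongs to $S$.

\subsubsection{The case $\Vert x\Vert>M$}
Let $t=\Vert x\Vert-M/2\geq M/2$. As $\Vert x_*\Vert\leq M/4$, we have
\begin{equation*}
\rho\leq7t^2\,,\qquad\Gamma t^2\leq2\Delta\leq\Gamma t^2+2C_1M^2\,,\qquad p\geq\Gamma t^2+\Gamma M^2/8-3C_1M^2\,.
\end{equation*}
By the choice of $\Gamma$, it follows that $2\Delta\geq\rho+M^2$ and $p\geq2\Delta+M^2$. In particular $p\geq\rho$, so $G\geq p^2/\rho\geq p$. To summarize,
\begin{equation}
\label{eq:far}
G\geq p\geq2\Delta+M^2\,,\qquad2\Delta\geq\rho+M^2\,.
\end{equation}
By \eqref{eq:variance}, there is a block $j$ with $v\leq v_j$. The numbers $2\Delta_j$, $G_j$ and $p_j$ are at most $R^2\leq M^2$. Hence \eqref{eq:far} shows that the profile lies in $u^j+K\subset S$.

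\subsection{No algorithm is fast on the instance}

Let $n_*=n-n_1/2$ be the last link of the first half of the last block, and let
\begin{equation*}
E=\sum_{i\leq n_*}\max(1,w_i/m)\,.
\end{equation*}
The first half of block $j$ has at least $N_j$ links. By \eqref{eq:uj} and \eqref{eq:sumH},
\begin{equation*}
E\geq\frac12\sum_j\Big(N_j+\frac{v_j}{98\Lambda\,m\,q_j}\Big)\geq\frac1C\sum_jH(q_j)\geq\frac{\cT(q)}{C}\,.
\end{equation*}
Consider an algorithm with $t\leq E/4$ rounds. Draw $\pi$ uniformly, independently of the seed of the algorithm and of the variables $\xi$. We treat the output as a query of round $t+1$.

Set $k_0=0$. Let $k_r=k_{r-1}+1$ if $k_{r-1}<n$ and one of the $m$ variables $\xi$ of round $r$ is at most $1/w_{k_{r-1}+1}$. Otherwise, let $k_r=k_{r-1}$. This sequence depends only on the variables $\xi$. In each round, the sum $\sum_{i\leq k_r}\max(1,w_i/m)$ increases by at most $1$ in conditional expectation. By Markov's inequality, $k_t<n_*$ with probability at least $3/4$.

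Define an auxiliary run of the algorithm as follows. In round $r$, the answers are computed as in \eqref{eq:oracle}, with $\iota(x)$ replaced by the largest $i\leq k_{r-1}$ such that $|y_i|\geq h$, or by $0$ if there is none. These answers depend on $\pi$ only through $\pi(1),\dots,\pi(k_r)$. The queries of round $r$ are therefore functions of the seed, of the variables $\xi$, and of $\pi(1),\dots,\pi(k_{r-1})$. Conditionally on these, each $\pi(i)$ with $i>k_{r-1}$ is uniform on a set of at least $d-n$ indices.

A point of norm at most $2M$ has at most $4M^2/h^2$ coordinates of absolute value at least $h$. Thus, outside an event of probability at most
\begin{equation*}
(tm+1)\,n\,\frac{4M^2}{h^2(d-n)}\,,
\end{equation*}
every query $x$ of norm at most $2M$, in every round $r$ of the auxiliary run, satisfies $\iota(x)\leq k_{r-1}$. This probability is at most $1/4$ for $d$ large. Such queries receive their true answer. Queries of norm larger than $2M$ do as well, because all the functions $f^{[k]}$ coincide with $W$ near them. By induction on the rounds, the auxiliary run is then the true run.

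Hence, with probability at least $1/2$, the output satisfies $\Vert\hat x\Vert>M$ or $\iota(\hat x)<n_*$. If $\Vert\hat x\Vert>M$, then \eqref{eq:far} gives $f(\hat x)\geq M^2/2\geq\oD(q)$. Otherwise $f(\hat x)\geq g(\hat x)$, and the last $n_1/2\geq N_1$ links satisfy $|y_i|<h$. By \eqref{eq:link-bounds} and \eqref{eq:uj},
\begin{equation*}
f(\hat x)\geq\frac{N_1\lambda(1)\Delta_1}{2}=\frac{\Delta_1}{896}\geq10^{-4}\,\oD(q)\,.
\end{equation*}
The probability is at least $1/2$ on average over $\pi$, and therefore for some fixed $\pi$. This proves the second part of Theorem~\ref{thm:main}.

If the model is noiseless, all the $w_i$ equal $1$ and $k_r=\min(r,n)$. Near a query $x$, the function $f$ equals $f^{[\min(\iota(x)+1,n)]}$. The same argument applies when the oracle reveals this entire function, which proves Remark~\ref{rem:values}. \qed

\section{Proofs of Corollaries~\ref{cor:affine} and~\ref{cor:table}}
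\label{ap:examples}

\subsection{Proof of Corollary~\ref{cor:affine}}

Setting $v=0$ shows that the added inequality changes neither $\Omega$ nor $\oD$. If $s\in\Sigma_R$ and $Q(s)\leq r$, then $G\leq\sqrt{L\oD(r)r}$. Hence
\begin{equation*}
\ov(r)\leq\sigma^2+\sigma_1\oD(r)+\sigma_2\sqrt{L\oD(r)r}\,.
\end{equation*}
Conversely, by Lemma~\ref{lem:geometry}.\ref{it:H}, there is $s\in\Sigma_R$ with $Q(s)\leq r/2$ and $\Delta\geq\oD(r)/4$. Increase $G$ to $\sqrt{L\Delta r/2}$, and then set $v=\sigma^2+\sigma_1\Delta+\sigma_2G$. The new vector is in $\Sigma_R$ and has $Q\leq r$. The bound on $\ov(r)$ is thus attained up to a factor $4$. It remains to substitute it in \eqref{eq:formula}. \qed

\subsection{Proof of Corollary~\ref{cor:table}}

For $s\in\Sigma_R$, write $\rho=2u\Delta/L$, with $u\geq1$. Take the smallest non-negative values of $G$ and $p$ that the model allows. In the five rows, the ratio $Q/(L\Delta)$ then equals, respectively,
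\begin{equation*}
\frac4{\kappa^2}\,,\qquad\frac{2u}{\kappa^2}\,,\qquad\frac{4u^2}{\kappa^4}\,,\qquad\frac{\tau^2(1+u/\kappa)^2}{2u}\,,\qquad\frac{4u^2}{\kappa^4}+\frac{\tau^2}{2u}\,.
\end{equation*}
Each expression is at least $1/(2N^2)$ for all $u\geq1$. Each is at most $5/N^2$ at $u=u_0$, where $u_0=1,1,1,\kappa,(\tau\kappa^2)^{2/3}$ respectively. In every row, $\Delta_0=LR^2/u_0$ and $1\leq u_0\leq\kappa$.

The function $\frac\mu2\Vert x\Vert^2$ belongs to each class, so $\Omega(\rho)\leq\mu\rho/2$. The noiseless vector with $u=u_0$ therefore belongs to $\Sigma_R$ whenever $0<\Delta\leq\Delta_0/2$. With $r_0=L\Delta_0/N^2$, we obtain
\begin{equation*}
\frac{N^2r}{5L}\leq\oD(r)\leq\frac{2N^2r}{L}\qquad\text{for }r\leq r_0\,.
\end{equation*}
For $r\geq r_0$, we have $\oD(r)\leq\Delta_0\sqrt{r/r_0}$. In the first three rows, this follows from $\oD\leq LR^2/2$. In the last two, it follows from $Q\geq\tau^2\Delta^2/R^2$ and $N/\sqrt{u_0}=1/\tau$. Thus $N(r)\asymp N$ for $r\leq r_0$, and $N(r)\leq N(r_0/r)^{1/4}$ for $r\geq r_0$. As $r_0/q=\Delta_0/\varepsilon\geq2$, Corollary~\ref{cor:affine} gives \eqref{eq:table}.

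For quasar-convexity alone, the zero function belongs to the class, so $\Omega=0$. Taking $\rho=R^2$, $G=0$ and $p=\tau\Delta$ shows that $\oD(r)=\min(R\sqrt r/\tau,LR^2/2)$. For $q=\tau^2\varepsilon^2/R^2$, we have $\oD(q)=\varepsilon$. Moreover, $N(r)\leq N(q/r)^{1/4}$ for $r\geq q$, where $N$ is the constant of the statement, and $N(r)\asymp N$ on $[q,2q]$. We conclude again with Corollary~\ref{cor:affine}. \qed

\end{document}
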